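# Polynomial Approximation of Kernel Random Matrices: Optimal Degree, Rate and Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the inner-product kernel matrix of $n$ samples $x_i=\Sigma^{1/2}z_i$ in dimension $d$, where $z_i$ has independent coordinates. For $n=O(d^2)$, Pandit, Wang and Zhu approximated $K$ by a quadratic kernel matrix with operator norm error $O(d^{-1/12})$, assuming eight Gaussian moments and ninety bounded ones. We prove an approximation in every regime $n\asymp d^q$, $q\ge1$, without Gaussian moment matching. If more than $4q+4$ moments are bounded, an explicit kernel of degree $r$ plus a multiple of the identity has error $O(d^{q-\theta_r}+\sqrt{\log d/d})$ whenever $q<\theta_r:=\frac12\lceil 3(r+1)/2\rceil$. Both terms are sharp, and no deterministic polynomial kernel of degree $r$ works for $q\ge\theta_r$. For i.i.d. coordinates with law $\xi$, the error vanishes for all smooth kernels if and only if $y^{2q+2}\,\mathbb P(|\xi|>y)\to0$. For $q=2$ this is a weak sixth moment condition, and skewed data require an additional rank-one correction. We also obtain a relative approximation of degree $\lfloor q\rfloor$ and the limiting spectral distribution for general covariance.

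## 1 Introduction

High-dimensional analyses of kernel methods often begin by replacing the matrix
$$K_{ii'}=f\big(\langle x_i,x_{i'}\rangle/d\big),\qquad i,i'\in[n],$$
with a polynomial kernel matrix plus a ridge. When $n\asymp d$, El Karoui [9] showed that a linear kernel suffices. His theorem allows a general covariance and asks only for $4+\varepsilon$ moments.

For larger samples, sharp results rely on special distributions. Pandit, Wang and Zhu [16] reached $n\asymp d^2$ for anisotropic data whose first eight moments are Gaussian. They listed higher polynomial regimes and the relaxation of moment matching as open directions. We address both through the following question.

> *Given $n\asymp d^q$ anisotropic samples, which degree and which tails are needed to approximate $K$ in operator norm, and how large is the error?*

### 1.1 Main contributions

Put
$$\theta_r=\tfrac12\big\lceil\tfrac32(r+1)\big\rceil,\qquad(\theta_1,\theta_2,\theta_3,\theta_4,\theta_5)=(\tfrac32,\tfrac52,3,4,\tfrac92).$$

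- For $q<\theta_r$, we construct an approximation of degree $r$ with error $O(d^{q-\theta_r}+\sqrt{\log d/d})$ (Theorem 1). Lower bounds match both the threshold and the rate (Theorem 2).
- We give a necessary and sufficient tail condition for this approximation (Theorem 3).
- In the setting of [16, Theorem 1], the error improves from $d^{-1/12}$ to its exact order $\sqrt{\log d/d}$. Moment matching can be dropped after adding one rank-one term (Corollary 4).
- In a relative norm, the Taylor polynomial of degree $\lfloor q\rfloor$ suffices (Theorem 5). This determines the limiting spectrum for every integer $q$ (Corollary 6).

### 1.2 Related work

**Operator norm approximation.** On the sphere and the hypercube, explicit orthogonal polynomials give approximations of degree $\lfloor q\rfloor$ [10, 14]. Entrywise estimates give degree $\lfloor2q\rfloor$ for more general data [7].

Besides [16], the closest work is by Kaushik, Romberg and Muthukumar [11]. They obtained degree $\lfloor4q/3\rfloor$ for anisotropic Gaussian data and improved the rate of [16]. They also showed that univariate Hermite expansions cannot reach degree $\lfloor q\rfloor$ in general, and asked whether another decomposition can. Our smallest degree never exceeds theirs and is sometimes lower, for example when $9/4\le q<5/2$. For every $q\ge5/2$, Theorem 2 excludes degree $\lfloor q\rfloor$ for all deterministic polynomial kernels in $x$. Theorem 5 recovers that degree in a relative sense.

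**Spectra in polynomial regimes.** The scaling $f(\langle x_i,x_{i'}\rangle/\sqrt d)$ with isotropic data is studied in [8, 12, 13]. Lu and Yau [13] observed that passing from spherical to Gaussian data can create spikes. The same fluctuation of norms drives our lower bound. Kernel eigenvalues and regression risks for Gaussian data with power-law covariance are studied in [17, 21].

### 1.3 Technical novelties

| Work | Regime | Data | Degree |
|---|---|---|---|
| [9] | $q=1$ | $4+\varepsilon$ moments | $1$ |
| [16] | $q=2$ | 8 Gaussian moments, 90 bounded | $2$ |
| [11] | all $q$ | Gaussian or moment-matched | $\lfloor4q/3\rfloor$ |
| This paper | all $q\ge1$ | tail $o(y^{-2q-2})$, optimal | $\min\{r:\theta_r>q\}$, optimal |

We start from the Taylor expansion used in [9, 16], and expand each tensor power in the Appell polynomials of the data law. These polynomials are classical [1]. They are not orthogonal in general, but we need only upper bounds on their second moments.

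The main difficulty is that these second moments can be infinite under the optimal tail condition. After truncation, we bound the contribution of heavily repeated coordinates by an injective tensor norm (Lemma 12). Moment tensors have bounded injective norm, so this contribution is negligible.

In place of the trace method we use a self-bounding estimate for Gram matrices (Lemma 9). It is a martingale variant of the decoupling arguments in [20] and [11].

### 1.4 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a linear map. The symbols $\odot$, $\preceq$ and $\operatorname{Sym}$ denote the entrywise product, the positive semidefinite order and symmetrization. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $d$. All statements concern sufficiently large $d$. With $X$ the matrix with rows $x_i$, set
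$$G=XX^\top/d,\quad\Lambda=\operatorname{diag}(G_{11},\dots,G_{nn}),\quad J=\mathbf1\mathbf1^\top,\quad\tau_d=\operatorname{Tr}\Sigma/d.$$

### 1.5 Organization of the paper

Section 2 states the results. Appendix A collects probabilistic tools, and Appendix B proves the upper bounds. Appendices C and D treat the lower bounds and the tail condition. Appendix E proves the corollaries.

## 2 Main results

### 2.1 Polynomial approximation of inner-product kernel matrices

Fix a real number $q\ge1$ and put $\ell=\lfloor q\rfloor$ and $s=\lceil2q\rceil$. We allow the ambient dimension $D$ to differ from the effective dimension $d$. The usual case is $D=d$.

**Assumption 1.** $n\le C_0d^q$.

**Assumption 2.** $x_i=\Sigma^{1/2}z_i\in\mathbb R^D$, where the $z_{im}$ are independent with mean zero and variance one. For integers $j\le s$, the moments $\mathbb Ez_{im}^j$ exist and do not depend on $i$.

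**Assumption 3.** $\|\Sigma\|\le C_0$ and $\tau_d\to\tau\in(0,\infty)$.

**Assumption 4.** $f$ is $C^{s+1}$ near $0$ and Lipschitz near $\tau$.

Write $c_k=f^{(k)}(0)/k!$ and $\rho_r(y)=f(y)-\sum_{k\le r}c_ky^k$. Let
$$\mathsf M_j=\mathbb Ex_1^{\otimes j},\qquad\mathcal M(y)=\sum_{j\le s}\langle\mathsf M_j,y^{\otimes j}\rangle/j!.$$
The *Appell tensors* $\mathsf A_j(x)$ are the symmetric tensors defined by the expansion at $y=0$
$$\frac{e^{\langle x,y\rangle}}{\mathcal M(y)}=\sum_{j\ge0}\frac{\langle\mathsf A_j(x),y^{\otimes j}\rangle}{j!}.\tag{1}$$
Thus $\mathsf A_0=1$, $\mathsf A_1=x$, $\mathsf A_2=x^{\otimes2}-\Sigma$, and $\mathsf A_j$ has degree $j$ in $x$. Multiplying (1) by $\mathcal M$ gives
$$x^{\otimes k}=\sum_{j=0}^k\binom kj\operatorname{Sym}\big(\mathsf A_j(x)\otimes\mathsf M_{k-j}\big),\qquad k\le s.\tag{2}$$
For $1\le r\le s$, let $\mathsf Q_{k,r}(x)$ be the sum of the terms of (2) with $j\le r$. Our approximation is
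$$K^{[r]}=P^{[r]}+\rho_r(\tau_d)I,\qquad P^{[r]}_{ii'}=\sum_{k=0}^s\frac{c_k}{d^k}\big\langle\mathsf Q_{k,r}(x_i),\mathsf Q_{k,r}(x_{i'})\big\rangle.\tag{3}$$
The kernel defining $P^{[r]}$ is deterministic and has degree at most $r$ in each argument.

**Theorem 1 (Polynomial kernel approximation).** *Suppose Assumptions 1–4 hold, $q<\theta_r$, and $\mathbb E|z_{im}|^p\le C_0$ for some $p>2q+2$ and all $i,m$. For every $u\in[C\sqrt{\log d/d},\,c]$, with probability at least $1-CDd^q(ud)^{-p/2}$,*
$$\|K-K^{[r]}\|\le C\big(d^{q-\theta_r}+u\big).$$
*In particular, with probability at least $1-CDd^{q-p/4}$,*
$$\|K-K^{[r]}\|\lesssim d^{q-\theta_r}+\sqrt{\log d/d}.\tag{4}$$

For integer $q$, the right side of (4) has order $\sqrt{\log d/d}$. The next theorem shows that neither term can be improved.

**Theorem 2 (Optimal degree and rate).** *Let $x_i\sim\mathcal N(0,I_d)$, $n\asymp d^q$, and $f(y)=(1+y)^N$ for an integer $N>r$.*

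*(a) Let $P$ be the matrix of any deterministic polynomial kernel of degree at most $r$ in each argument, with coefficients allowed to depend on $d$. With probability at least $0.9$, every diagonal matrix $\Gamma$ satisfies*
$$\|K-P-\Gamma\|\ge c\,d^{q-\theta_r}.$$

*(b) With probability tending to one, $\|K-K^{[r]}\|\ge c\sqrt{\log d/d}$.*

The moment exponent in Theorem 1 is also optimal, and the boundary can be identified exactly.

**Theorem 3 (Optimal tail condition).** *Let $D=d$, $n\asymp d^q$ and $q<\theta_r$, and let Assumption 3 hold. Let the $z_{im}$ be i.i.d. copies of a fixed variable $\xi$ with mean zero, variance one and $\mathbb E|\xi|^s<\infty$. The following are equivalent.*

1. *$y^{2q+2}\,\mathbb P(|\xi|>y)\to0$ as $y\to\infty$.*
2. *$\|K-K^{[r]}\|\to0$ in probability for every $f$ satisfying Assumption 4.*
3. *$\|K-K^{[r]}\|\to0$ in probability for $f=\exp$.*

The hypothesis $\mathbb E|\xi|^s<\infty$ makes (3) well defined. It follows from condition 1.

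### 2.2 The quadratic regime

Let $\sigma^2=\operatorname{Tr}\Sigma^2/d^2$. In our notation, the matrix introduced in [16] is
$$K^{(2)}=(c_0-3c_4\sigma^4)J+(c_1+3c_3\sigma^2)G+(c_2+6c_4\sigma^2)G^{\odot2}+\rho_2(\tau_d)I.$$
Define the skewness coefficient
$$\beta=d^{-3}\|\mathsf M_3\|^2=d^{-3}\sum_{m,m'}\mathbb Ez_{1m}^3\,\mathbb Ez_{1m'}^3\,(\Sigma_{mm'})^3.$$

**Corollary 4 (Quadratic approximation without moment matching).** *For $2\le q<5/2$ and $r=2$, Theorems 1, 2(b) and 3 remain true with $K^{[2]}$ replaced by $K^{(2)}+c_3\beta J$.*

Take $q=2$ and $D=d$. Fourteen bounded moments give error $O(\sqrt{\log d/d})$ with probability $1-O(d^{-1/2})$. Under the hypotheses of [16] we have $\beta=0$, so
$$\|K-K^{(2)}\|\lesssim\sqrt{\log d/d}\quad\text{with probability }1-O(d^{-19}).$$
For skewed data the correction cannot be omitted. If $\Sigma=I$ and the coordinates are i.i.d., its norm is $|c_3|(\mathbb E\xi^3)^2n/d^2$.

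### 2.3 Relative approximation and the limiting eigenvalue distribution

Set
$$T=\sum_{k=0}^\ell c_kG^{\odot k},\qquad S=I+\sum_{k=0}^\ell G^{\odot k},\qquad\|E\|_S=\|S^{-1/2}ES^{-1/2}\|.$$

**Theorem 5 (Relative approximation).** *Under Assumptions 1–4, and with $p$, $u$ and the probability as in Theorem 1,*
$$\|K-T-\rho_\ell(\tau_d)I\|_S\lesssim\varepsilon:=\sqrt{d^{q-\ell-1}\log d}+u.$$
*Theorem 3 also holds with this error in place of $\|K-K^{[r]}\|$.*

Suppose $c_0,\dots,c_\ell>0$ and $\lambda+\rho_\ell(\tau)>0$. Then $T_\lambda=T+(\lambda+\rho_\ell(\tau_d))I\succeq cS$, so
$$(1-C\varepsilon)T_\lambda\preceq K+\lambda I\preceq(1+C\varepsilon)T_\lambda.$$
This is the notion of spectral approximation used for kernel ridge regression in [2].

**Corollary 6 (Limiting eigenvalue distribution).** *In Theorem 5, let $q=\ell$, $D=d$ and $d^\ell/(\ell!\,n)\to\alpha\in(0,\infty)$. Suppose the spectral distribution of $\Sigma$ converges to $\nu$, and let $\nu_\ell$ be the law of a product of $\ell$ independent samples from $\nu$. The spectral distribution of $K$ converges weakly in probability to the law of $\rho_\ell(\tau)+c_\ell Y/\alpha$, where the Stieltjes transform $g$ of $Y$ solves*
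$$w=-\frac1{g(w)}+\alpha\int\frac{x\,d\nu_\ell(x)}{1+xg(w)},\qquad w\in\mathbb C^+.\tag{5}$$

For $\ell=2$, this removes both moment matching and the diagonality of $\Sigma$ from [16, Theorem 2].

## 3 Conclusion

For linear images of independent coordinates, we have determined the degree, the rate and the tail condition of polynomial kernel approximation for every $q\ge1$. The approximation depends on the data law only through its first $\lceil2q\rceil$ moments. We have not treated population test errors, which require control of $f$ away from $0$ and $\tau$.

## Appendix A. Additional definitions and lemmas

### A.1 Tensor norms

For a tensor $\mathsf W$ of order $j$, let $\|\mathsf W\|_{\rm inj}$ be the supremum of $\langle\mathsf W,y_1\otimes\dots\otimes y_j\rangle$ over unit vectors. Let $\|\cdot\|_{\rm nuc}$ be the dual norm. For scalars, both mean the absolute value. We have $\|\cdot\|_{\rm inj}\le\|\cdot\|\le\|\cdot\|_{\rm nuc}$. All three norms are submultiplicative under $\otimes$ and do not increase under $\operatorname{Sym}$.

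### A.2 Auxiliary lemmas

**Lemma 7 (Known inequalities).** *In (i) and (ii), the $\xi_m$ are independent and centered, $g\ge2$, and $V_g=\sum_m\mathbb E|\xi_m|^g$.*

*(i) (Rosenthal [18]) $\mathbb E|\sum\xi_m|^g\le C_g(V_2^{g/2}+V_g)$.*

*(ii) (Fuk–Nagaev [15]) $\mathbb P(|\sum\xi_m|>y)\le C_gV_gy^{-g}+2e^{-y^2/(C_gV_2)}$.*

*(iii) (Decoupling [6]) If $z$ has independent coordinates, $z'$ is an independent copy and $A$ has zero diagonal, then $\mathbb P(|z^\top Az|>y)\le C\,\mathbb P(C|z^\top Az'|>y)$.*

*(iv) (Matrix Freedman [19]) Let $Z_i$ be symmetric $N\times N$ martingale differences with $Z_i\preceq RI$ and $\sum\mathbb E_{i-1}Z_i^2\preceq VI$. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Z_i\Big)\ge y\Big)\le N\exp\Big(-\frac{y^2/2}{V+Ry/3}\Big).$$

*(v) (Carbery–Wright [5]) A nonzero polynomial $Z$ of degree at most $g$ in Gaussian variables satisfies $\mathbb P(|Z|\le\epsilon\|Z\|_{L^2})\le Cg\epsilon^{1/g}$.*

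**Lemma 8.** *Let $Y_1,\dots,Y_n$ be adapted $N\times N$ matrices with $0\preceq Y_i\preceq RI$ and $\mathbb E_{i-1}Y_i\preceq vI$. With probability at least $1-Ne^{-\kappa}$,*
$$\Big\|\sum Y_i\Big\|\le2nv+2R\kappa.$$

*Proof.* Apply Lemma 7(iv) to $Y_i-\mathbb E_{i-1}Y_i$ with $V=nRv$ and $y=nv+2R\kappa$. ∎

For a matrix with independent rows $y_i$, we apply this with $Y_i=y_iy_i^\top\mathbf 1\{\|y_i\|^2\le R\}$. It then bounds the squared operator norm on the event $\max_i\|y_i\|^2\le R$.

**Lemma 9.** *Let $u_1,\dots,u_n$ be independent vectors with $\mathbb Eu_iu_i^\top\preceq vI$, and let $H$ be their Gram matrix with its diagonal set to zero. Given $b,h>0$ and $\kappa\ge1$, put $R=2nvb+2h^2\kappa$, and suppose $4\sqrt{R\kappa}\le b$. Outside an event of probability at most $2ne^{-\kappa}$,*
$$\max_i\|u_i\|^2\le b\ \text{ and }\ \max_{i,i'}|H_{ii'}|\le h\quad\Longrightarrow\quad\|H\|\le4\sqrt{R\kappa}.$$

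*Proof.* Let $U_{\le i}$ be the matrix with rows $u_1,\dots,u_i$ followed by $n-i$ zero rows. Put $g_i=U_{\le i-1}u_i\in\mathbb R^n$.

Condition on $u_i$ with $\|u_i\|^2\le b$. Apply the scalar case of Lemma 8 to the variables $H_{ii'}^2\mathbf 1\{|H_{ii'}|\le h\}$, $i'<i$, whose means are at most $vb$. Outside an event of probability $ne^{-\kappa}$, the two hypotheses of the implication then give $\|g_i\|^2\le R$ for all $i$.

Next let
$$Y_i=g_ig_i^\top\mathbf 1\{\|g_i\|^2\le R,\ \|U_{\le i-1}\|^2\le2b\}.$$
We have $\mathbb E_{i-1}Y_i\preceq2bvI$. Outside a second event of probability $ne^{-\kappa}$, Lemma 8 gives $\|\sum Y_i\|\le4nbv+2R\kappa\le4R\kappa$.

Work outside both events and assume the two hypotheses. Suppose $\|U_{\le i-1}\|^2\le2b$ for all $i\le k$, which is true for $k=1$. Then $\Gamma_k=[g_1,\dots,g_k,0,\dots,0]$ satisfies $\Gamma_k\Gamma_k^\top=\sum_{i\le k}Y_i$. The off-diagonal part of $U_{\le k}U_{\le k}^\top$ is $\Gamma_k+\Gamma_k^\top$, so its norm is at most $4\sqrt{R\kappa}\le b$. Hence $\|U_{\le k}\|^2\le2b$. Induction up to $k=n$ proves the claim. ∎

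**Lemma 10.** *Let $A$ be symmetric with $\|A\|\lesssim1$ and $\operatorname{Tr}A^2\lesssim d$. Let $z,z'$ be independent vectors with independent centered coordinates of bounded variance. Suppose their $g$-th absolute moments are at most $\mu_g$, where $g\ge2$ and $\mu_g\ge1$.*

*(a) $\mathbb E|\langle z,w\rangle|^g\lesssim\mu_g\|w\|^g$, $\ \mathbb E\|Az\|^g\lesssim\mu_gd^{g/2}$, and $\mathbb E|z^\top Az'|^g\lesssim\mu_g^2d^{g/2}$.*

*(b) For fixed $B$,*
$$\mathbb P\big(|z^\top Az'|>y,\ \|Az'\|^2\le Bd\big)\lesssim\mu_g^2\,d\,y^{-g}+e^{-cy^2/d}.$$

*(c) If $g\ge4$, $\mu_g\lesssim1$ and the variances equal one, then for $1\le y\le d$,*
$$\mathbb P\big(|z^\top Az-\operatorname{Tr}A|>y\big)\lesssim d\,y^{-g/2}+e^{-cy^2/d}.$$

*Proof.* (a) The first bound is Rosenthal's inequality. Applying it to each row of $A$ and using the triangle inequality in $L^{g/2}$ gives the second. The third follows by conditioning on $z'$.

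(b) Apply Lemma 7(ii) given $z'$. By (a), $\mathbb E\sum_m|(Az')_m|^g\lesssim\mu_g\|A\|^{g-2}\operatorname{Tr}A^2\lesssim\mu_gd$.

(c) The diagonal part obeys the bound by Lemma 7(ii) with exponent $g/2$. The off-diagonal part $A_0$ satisfies the same hypotheses as $A$. Decoupling, (a) and Markov's inequality give $\mathbb P(|z^\top A_0z|>d/2)\lesssim d^{-g/2}$. This proves (c) for $y=d$.

Applying that case to $A_0^2$ gives $\mathbb P(\|A_0z'\|^2>Bd)\lesssim d^{1-g/2}$ for a constant $B$. Decoupling and (b) now give the general case. ∎

## Appendix B. Proof of Theorem 1 and the bound in Theorem 5

### B.1 Moment tensors

Put $\mathsf N_j=\mathsf A_j(0)$. By (1),
$$\mathsf A_k(x)=\sum_{j=0}^k\binom kj\operatorname{Sym}(x^{\otimes j}\otimes\mathsf N_{k-j}).\tag{6}$$

**Lemma 11.** *Suppose the $s$-th absolute moments of the $z_{im}$ are bounded. For $j\le s$ and $\mathsf W\in\{\mathsf M_j,\mathsf N_j\}$,*
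$$\|\mathsf W\|_{\rm inj}\lesssim1,\qquad\|\mathsf W\|\lesssim d^{\lfloor j/2\rfloor/2},\qquad\|\mathsf W\|_{\rm nuc}\lesssim d^{j/2}.$$

*Proof.* For $\mathsf M_j$, the first bound follows from Hölder's inequality and Lemma 10(a). The third follows from $\|\mathsf M_j\|_{\rm nuc}\le\mathbb E\|x_1\|^j$ and Lemma 10(a) with $A=\Sigma^{1/2}$.

For the second, the moment–cumulant formula writes $\mathsf M_j$ as a sum over partitions of $[j]$ without singletons. A block of size $b\ge2$ contributes the factor $\sum_m\operatorname{cum}_b(z_{1m})(\Sigma^{1/2}e_m)^{\otimes b}$. Its squared norm is at most $C\sum_{m,m'}|\Sigma_{mm'}|^b\lesssim d$, and there are at most $\lfloor j/2\rfloor$ blocks.

Setting $x=0$ in (2) expresses $\mathsf N_k$ through the tensors $\mathsf N_j\otimes\mathsf M_{k-j}$ with $j<k$. The bounds for $\mathsf N_k$ follow by induction. ∎

Let $W_k$ have rows $w_{k,i}=d^{-k/2}x_i^{\otimes k}$, and let $U_j$ have rows $u_{j,i}=d^{-j/2}\mathsf A_j(x_i)$. Define the linear maps
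$$\mathcal L_{k,j}\mathsf W=\binom kjd^{-(k-j)/2}\operatorname{Sym}(\mathsf W\otimes\mathsf M_{k-j}).$$
By (2), $W_k=\sum_{j\le k}U_j\mathcal L_{k,j}^\top$. Therefore
$$G^{\odot k}=W_kW_k^\top=\sum_{j,j'\le k}F^k_{j,j'},\qquad F^k_{j,j'}=U_j\mathcal L_{k,j}^\top\mathcal L_{k,j'}U_{j'}^\top.\tag{7}$$
The matrix $P^{[r]}$ retains exactly the terms with $j,j'\le r$. Lemma 11 gives
$$\|\mathcal L_{k,j}\|\lesssim d^{-\lceil(k-j)/2\rceil/2},\qquad\|u_{j,i}\|_{\rm nuc}\lesssim(1+G_{ii})^{j/2},\tag{8}$$
$$\|\mathcal L_{k,j}\mathsf W\|_{\rm inj}\lesssim d^{-(k-j)/2}\|\mathsf W\|,\qquad\|\mathcal L_{k,j}^\top\mathsf W\|_{\rm inj}\lesssim\|\mathsf W\|_{\rm inj}.\tag{9}$$
The last bound holds by duality, since $\mathcal L_{k,j}$ is bounded in the nuclear norm. From (8) we also get
$$\big|(K-K^{[r]})_{ii}-\rho_r(G_{ii})+\rho_r(\tau_d)\big|\le\sum_{k=r+1}^s\frac{|c_k|}{d^k}\|\mathsf Q_{k,r}(x_i)\|^2\lesssim\frac{(1+G_{ii})^r}{d}.\tag{10}$$

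### B.2 Controlling the heavy tails

To cover Theorems 1 and 3 together, assume in B.2 and B.3 that, for some $\eta=\eta_d\in(0,1]$,
$$y^{2q+2}\,\mathbb P(|z_{im}|>y)\le\begin{cases}C,&y>0,\\ \eta,&y\ge\sqrt d.\end{cases}\tag{11}$$
All moments of order below $2q+2$ are then bounded, and
$$\mu:=1+\max_{i,m}\mathbb E\big[|z_{im}|^{2q+2}\mathbf 1\{|z_{im}|\le\sqrt d\}\big]\lesssim\log d.$$

**Lemma 12.** *On an enlarged probability space, there are tensors $\tilde u_{j,i}$, $j\le s$, independent over $i$, and an event $\Omega_0$ with $\mathbb P(\Omega_0)\lesssim\eta D/d$, such that $\tilde u_{j,i}=u_{j,i}$ for all $i,j$ outside $\Omega_0$. For every deterministic $\mathsf W$,*
$$\mathbb E\langle\tilde u_{j,i},\mathsf W\rangle^2\lesssim d^{-j}\|\mathsf W\|^2+\mu d^{-q}\min\big\{d^{-1}\|\mathsf W\|^2,\ \|\mathsf W\|_{\rm inj}^2\big\}.\tag{12}$$

*Proof.* Let $h_{m,a}$, $a\le s$, be the one-dimensional Appell polynomials of $z_{1m}$, defined as in (1). They have degree $a$ and bounded coefficients. Moreover $h_{m,0}=1$ and $\mathbb Eh_{m,a}(z_{im})=0$ for $1\le a\le s$.

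Up to order $s$, the series (1) factors over the coordinates of $\Sigma^{1/2}y$. Hence
$$\mathsf A_j(x_i)=(\Sigma^{1/2})^{\otimes j}\mathsf Y,\qquad\mathsf Y_{\mathbf m}=\prod_mh_{m,a_m}(z_{im}),$$
where $a_m$ is the multiplicity of $m$ in the tuple $\mathbf m=(m_1,\dots,m_j)$.

We truncate the factors while keeping them centered. Let $\chi_{im}$ be new independent Bernoulli variables with mean $\pi=\eta d^{-q-1}$. For $a\ge1$, put
$$\tilde h_{i,m,a}=h_{m,a}(z_{im})\mathbf 1\{|z_{im}|\le\sqrt d\}+\frac{\chi_{im}}{\pi}\,\mathbb E\big[h_{m,a}(z_{im})\mathbf 1\{|z_{im}|>\sqrt d\}\big].\tag{13}$$
These variables have mean zero. By (11), the coefficient of $\chi_{im}$ is $O(d^{a/2})$. Consequently
$$\mathbb E\tilde h_{i,m,a}^2\lesssim\begin{cases}1,&a<q+1,\\ \mu d^{a-q-1},&a\ge q+1.\end{cases}$$
Define $\tilde{\mathsf Y}$ and $\tilde u_{j,i}$ with these factors. Let $\Omega_0$ be the event that some $|z_{im}|>\sqrt d$ or some $\chi_{im}=1$. Its probability is at most $2nD\pi\lesssim\eta D/d$.

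Two entries of $\tilde{\mathsf Y}$ are orthogonal unless their tuples use the same set of indices, and at most $j^j$ tuples use a given set. With $\mathsf W'=(\Sigma^{1/2})^{\otimes j}\mathsf W$, this gives
$$d^j\,\mathbb E\langle\tilde u_{j,i},\mathsf W\rangle^2\lesssim\sum_{\mathbf m}(\mathsf W'_{\mathbf m})^2\,\mathbb E\tilde{\mathsf Y}_{\mathbf m}^2.$$
Tuples whose multiplicities are all below $q+1$ contribute $O(\|\mathsf W\|^2)$. Since $j<2q+2$, every other tuple has exactly one multiplicity $a\ge q+1$, and then $\mathbb E\tilde{\mathsf Y}_{\mathbf m}^2\lesssim\mu d^{a-q-1}$.

We bound the contribution of these remaining tuples in two ways. Since $a\le j$, it is $O(\mu d^{j-q-1}\|\mathsf W\|^2)$. Alternatively, use
$$(\mathsf W'_{\mathbf m})^2\le\|\mathsf W\|_{\rm inj}^2\prod_{b=1}^j\Sigma_{m_bm_b}.$$
Summed over tuples with an index of multiplicity $a$, the product is $O(d^{1+j-a})$. The contribution is therefore also $O(\mu d^{j-q}\|\mathsf W\|_{\rm inj}^2)$. ∎

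### B.3 Controlling the Hadamard powers

Let $d^{-1/2}\le t\le d^{-c}$, and define
$$\mathcal E=\Big\{\max_iG_{ii}\le\tau+2,\ \max_{i\ne i'}|G_{ii'}|\le t\Big\},\qquad\delta_r=\sqrt{(d^{q-r-1}+d^{-1})\log d}+t^{r+1}\log d.$$

**Proposition 13.** *Suppose Assumptions 1–4 and (11) hold, and $\log D\lesssim\log d$. Fix $\gamma>0$ and $\ell\le r\le s$. On $\mathcal E$, outside an event of probability $O(\eta D/d+d^{-\gamma})$,*
$$\|K-P^{[r]}-\rho_r(\Lambda)\|\lesssim\mu\delta_r+d^{q-\theta_r},\qquad\|K-T-\rho_\ell(\Lambda)\|_S\lesssim\mu\delta_\ell.$$

*Proof.* We apply Lemmas 8 and 9 to the independent tensors $\tilde u_{j,i}$ and read the conclusions on $\mathcal E\setminus\Omega_0$. We always take $\kappa=C\log d$, with $C$ large enough that the exceptional probabilities sum to at most $d^{-\gamma}$.

**Step 1: The matrices $U_j$.** By (8), (12) and Lemma 8,
$$\|U_j\|^2\lesssim d^{q-j}+\log d,\qquad j\le s.\tag{14}$$
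Now fix $q<k\le s$ and put $v_i=u_{k,i}-w_{k,i}$. By (6) and Lemma 11, $\|v_i\|\lesssim d^{-1/2}$. For $i\ne i'$,
$$|\langle w_{k,i},v_{i'}\rangle|\le\sum_{j<k}\binom kj|G_{ii'}|^j\,\frac{|\langle\mathsf N_{k-j},x_i^{\otimes(k-j)}\rangle|}{d^{k-j}}\lesssim\sum_{j<k}t^jd^{-(k-j)/2}\lesssim t^k.$$
It follows that $|\langle u_{k,i},u_{k,i'}\rangle|\lesssim t^k+d^{-1}$. Also $\|u_{k,i}\|^2=G_{ii}^k+O(d^{-1/2})$.

Apply Lemma 9 with $b=C$, $h=C(t^k+d^{-1})$ and $v=C(d^{-k}+\mu d^{-q-1})$. Here $\sqrt{R\kappa}\lesssim\mu\delta_{k-1}=o(1)$, so its hypothesis holds. We obtain
$$\|U_kU_k^\top-\Lambda^k\|\lesssim\mu\delta_{k-1},\qquad\|U_k\|\lesssim1,\qquad q<k\le s.\tag{15}$$

**Step 2: The discarded terms.** Let $r<k\le s$. The term $F^k_{k,k}=U_kU_k^\top$ is covered by (15). Up to transposition, each other term of (7) omitted from $P^{[r]}$ has $j>r$ and $j'<k$. In particular $j>q$. Put $\mathcal B=\mathcal L_{k,j}^\top\mathcal L_{k,j'}$.

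If $j'\ge q$, then (8), (14) and (15) give
$$\|F^k_{j,j'}\|\le\|U_j\|\,\|\mathcal B\|\,\|U_{j'}\|\lesssim\sqrt{\log d/d}.$$

Suppose $j'<q$. For $\|\mathsf W\|=1$, (8) and (9) give
$$\|\mathcal B\mathsf W\|^2\lesssim d^{-\lceil(k-j')/2\rceil},\qquad\|\mathcal B\mathsf W\|_{\rm inj}^2\lesssim d^{j'-k}.$$
Since $\|u_{j,i}\|_{\rm nuc}\lesssim1$, the rows of $U_j\mathcal B$ have squared norm $O(d^{j'-k})$. By (12), the second moment matrix of $\mathcal B^\top\tilde u_{j,i}$ has norm
$$O\big(d^{-j-\lceil(k-j')/2\rceil}+\mu d^{j'-k-q}\big).$$
Lemma 8 and $\mu\lesssim\log d$ yield
$$\|U_j\mathcal B\|^2\lesssim d^{q-j-\lceil(k-j')/2\rceil}+d^{j'-k}\log d.$$
By (14), $\|U_{j'}\|^2\lesssim d^{q-j'}$. Moreover
$$j+j'+\lceil(k-j')/2\rceil\ge(r+1)+\lceil(r+1)/2\rceil=2\theta_r.$$
Thus $\|F^k_{j,j'}\|^2\lesssim d^{2(q-\theta_r)}+d^{q-k}\log d$.

Combining the cases,
$$\Big\|G^{\odot k}-\sum_{j,j'\le r}F^k_{j,j'}-\Lambda^k\Big\|\lesssim\mu\delta_r+d^{q-\theta_r}.\tag{16}$$

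**Step 3: The relative norm.** Let $j\le\ell$. By (6) and Lemma 11, $U_j$ is a sum of the matrices $W_b$, $b\le j$, each multiplied on the right by a bounded map. Since $W_bW_b^\top\preceq S$, we get $\|S^{-1/2}U_j\|\lesssim1$. For $j>\ell$, the same bound follows from (15).

By (8), every term of (7) other than $F^k_{k,k}$ therefore has $S$-norm $O(d^{-1/2})$. Hence
$$\|G^{\odot k}-\Lambda^k\|_S\lesssim\mu\delta_\ell,\qquad\ell<k\le s.\tag{17}$$

**Step 4: The Taylor remainder.** Write
$$K=\sum_{k\le s}c_kG^{\odot k}+\rho_s(\Lambda)+E.\tag{18}$$
The matrix $E$ has zero diagonal, and $|E_{ii'}|\lesssim|G_{ii'}|^{s+1}$ on $\mathcal E$.

Condition on $x_i$ with $G_{ii}\le\tau+2$. The variables $|G_{ii'}|^{s+1}\mathbf 1\{|G_{ii'}|\le t\}$, $i'\ne i$, are independent and bounded by $t^{s+1}$. Since $s+1\ge2q+1$, Lemma 10(a) with $g=2q+1$ bounds their means by $Cd^{-q-1/2}$. The scalar case of Lemma 8 and a union bound give
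$$\|E\|\le\max_i\sum_{i'}|E_{ii'}|\lesssim d^{-1/2}+t^{s+1}\log d\lesssim\delta_s.$$
Substituting (16) or (17) into (18) proves the proposition. ∎

### B.4 Combining the estimates

Assume the $p$-th moments are bounded. We may suppose $D\le d^{p/2}$, since otherwise the probability bound is vacuous. Assumption 3 gives $D\gtrsim d$. Condition (11) holds with $\eta=C_0d^{q+1-p/2}$, and $\mu\lesssim1$.

For $u$ in the stated range, Lemma 10(c) gives
$$\mathbb P\Big(\max_i|G_{ii}-\tau_d|>u\Big)\lesssim d^{q+1}(ud)^{-p/2}.\tag{19}$$
Outside this event, $\|\rho_r(\Lambda)-\rho_r(\tau_d)I\|\lesssim u$, and $\|\Sigma z_i\|^2\lesssim d$ for all $i$.

Take $t=(d\log d)^{-1/(2q+2)}$. By Lemma 10(b), the additional probability that $\mathcal E$ fails is at most
$$Cn^2\big(d(td)^{-p}+e^{-ct^2d}\big)\lesssim d^{\frac{2q+1}{q+1}(q+1-p/2)}(\log d)^C\lesssim d^{q+1-p/2}.$$
Apply Proposition 13 with $\gamma=p$. The total exceptional probability is $O(Dd^q(ud)^{-p/2})$.

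It remains to simplify $\delta_r$. Note that $q<\theta_r\le r+\frac12$ implies $r\ge\ell$.

- If $r\ge q$, then $t^{r+1}\le(d\log d)^{-1/2}$, so $\delta_r\lesssim\sqrt{\log d/d}$.
- If $r<q<r+1$, then $(r+1)/(q+1)>r+1-q$, so $\delta_r\lesssim\sqrt{d^{q-r-1}\log d}$.

Taking $r=\ell$ proves the bound in Theorem 5. In the second case, we also have $q-\theta_r\ge q-r-\frac12>\frac12(q-r-1)$, so $\delta_r\lesssim d^{q-\theta_r}$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

(a) Put $k=r+1$ and $b=\lfloor k/2\rfloor$, so that $\theta_r=k-b/2$. Let $\phi(x)=1$ if $k$ is even, and $\phi(x)=x(1)$ if $k$ is odd. Define
$$\psi(x)=\binom{d-1}{b}^{-1/2}\phi(x)\sum_{\substack{A\subset\{2,\dots,d\}\\|A|=b}}\ \prod_{m\in A}\frac{x(m)^2-1}{\sqrt2}.$$
Both functions have unit $L^2$ norm. The function $\psi$ is a positive combination of Hermite products $\mathrm{He}_{\mathbf a}$ of total degree $k$. It is therefore orthogonal to every polynomial of degree at most $r$.

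Let $x,x'$ be independent standard Gaussian vectors. For $|\mathbf a|=k$, integration by parts gives $\mathbb E_x[\mathrm{He}_{\mathbf a}(x)\langle x,x'\rangle^k]=k!\,(x')^{\mathbf a}$. Thus
$$\mathbb E\big[\psi(x)\langle x,x'\rangle^k\phi(x')\big]=k!\,2^{-b/2}\binom{d-1}{b}^{1/2}\gtrsim d^{b/2}.$$
For any other power of $\langle x,x'\rangle$ this expectation is nonnegative, because $\psi$ and $\phi$ have nonnegative inner product with every monomial.

Consider
$$Z=\sum_{i\le n/2<i'}\psi(x_i)\,(K-P)_{ii'}\,\phi(x_{i'}).$$
The kernel $P$ contributes nothing to $\mathbb EZ$, so $\|Z\|_{L^2}\ge\mathbb EZ\gtrsim n^2d^{-\theta_r}$. The variable $Z$ is a Gaussian polynomial of bounded degree. By Lemma 7(v), $|Z|\gtrsim n^2d^{-\theta_r}$ with probability at least $0.95$.

By Markov's inequality, $\sum_i\psi(x_i)^2$ and $\sum_i\phi(x_i)^2$ are both at most $100n$ with probability at least $0.98$. Since $Z$ involves no diagonal entries, on this event $|Z|\le100n\|K-P-\Gamma\|$ for every diagonal $\Gamma$. This proves (a).

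(b) For small $c$, the Berry–Esseen theorem gives $\mathbb P(G_{11}>1+c\sqrt{\log d/d})\ge d^{-1/4}$. By independence and (19), with probability tending to one some $G_{ii}$ lies in $[1+c\sqrt{\log d/d},\,2]$. Since $\rho_r'\gtrsim1$ on $[1,2]$, (10) shows that $(K-K^{[r]})_{ii}\gtrsim\sqrt{\log d/d}$. ∎

## Appendix D. Proof of Theorem 3

We treat the operator norm and the relative norm together. The implication $2\Rightarrow3$ is immediate.

**Sufficiency ($1\Rightarrow2$).** Condition (11) holds with some positive $\eta\to0$, so $\mathbb P(\Omega_0)\to0$. Outside $\Omega_0$, the variables in (13) satisfy $\tilde h_{i,m,1}=z_{im}$ and $\tilde h_{i,m,2}=z_{im}^2-1$. Integrating the tail gives
$$\mathbb E\big[|\xi|^{2q+4}\mathbf 1\{|\xi|\le\sqrt d\}\big]=o(d).$$
Hence $\mathbb E|\tilde h_{i,m,2}|^{q+2}=o(d)$. We also have $\mathbb E\tilde h_{i,m,2}^2\lesssim\log d$. For fixed $\epsilon>0$, Lemma 7(ii) with $g=q+2$ yields
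$$\mathbb P\Big(\Big|\sum_m\Sigma_{mm}\tilde h_{i,m,2}\Big|>\epsilon d\Big)=o(d^{-q}).$$
By decoupling and Lemma 10(a) with $g=2q+1$, the off-diagonal part of $z_i^\top\Sigma z_i$ exceeds $\epsilon d$ in absolute value with probability $O(d^{-q-1/2})$. A union bound shows that
$$\max_i|G_{ii}-\tau_d|\to0\quad\text{in probability}.\tag{20}$$

Take $t=d^{-1/(4q+4)}$. The variables $\tilde h_{i,m,1}$ are centered, with bounded variance and $(2q+2)$-th absolute moment $O(\log d)$. Lemma 10(b) applied to them gives
$$\mathbb P(\mathcal E^c)\le o(1)+Cn^2d(td)^{-2q-2}\log^2d=o(1).$$
Since $\mu\delta_r\to0$ for every $r\ge\ell$, Proposition 13 and (20) give both convergences.

**Necessity ($3\Rightarrow1$).** For $f=\exp$ and $y\ge2\tau$,
$$\rho_r(y)-\rho_r(\tau_d)\ge\frac{y^{r+1}-\tau_d^{r+1}}{(r+1)!}\gtrsim(1+y)^{r+1}.$$
If some $G_{ii}>2\tau$, then (10) gives $\|K-K^{[r]}\|\ge c$. The relative error is then also at least $c$, because it dominates $|\rho_\ell(G_{ii})-\rho_\ell(\tau_d)|/S_{ii}$ and $S_{ii}\lesssim(1+G_{ii})^\ell$. By independence, either convergence forces
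$$n\,\mathbb P(G_{11}>2\tau)\to0.\tag{21}$$

By Assumption 3, at least $cd$ indices $m$ have $\Sigma_{mm}\ge\tau/2$. For these indices and a constant $L>2$, consider the disjoint events
$$\mathcal F_m=\Big\{|z_{1m}|>L\sqrt d,\ \sum_{m'\ne m}z_{1m'}^2\le2d\Big\}.$$
Markov's inequality gives $\mathbb P(\mathcal F_m)\ge\frac12\mathbb P(|\xi|>L\sqrt d)$. On $\mathcal F_m$,
$$\|x_1\|\ge\big(L\sqrt{\tau/2}-\sqrt{2C_0}\big)\sqrt d,$$
so $G_{11}>2\tau$ if $L$ is large. Now (21) implies $d^{q+1}\mathbb P(|\xi|>L\sqrt d)\to0$. Monotonicity of the tail gives condition 1. ∎

## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 4

Since $\sigma^2\lesssim d^{-1}$ and $\beta\lesssim d^{-2}$, the final bound in (10) also holds for $K^{(2)}+c_3\beta J$. The proofs of Theorem 2(b) and of necessity therefore apply unchanged.

For the upper bounds, it suffices to show that (14) implies
$$\|K^{[2]}-K^{(2)}-c_3\beta J\|\lesssim\omega:=d^{q-5/2}+\sqrt{\log d/d}.$$
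Put $P_k=\sum_{j,j'\le2}F^k_{j,j'}$, so that $P^{[2]}=T+\sum_{k=3}^sc_kP_k$ with $s\in\{4,5\}$. Let $\zeta=(d^{q-3}+\log d/d)^{1/2}$. Then $\zeta^2\lesssim d^{q/2-1}\zeta\lesssim\omega$.

**Third order.** We have $\mathsf Q_{3,2}(x)=\mathsf M_3+3\operatorname{Sym}(x\otimes\Sigma)$. Expanding the inner product gives
$$P_3=\beta J+3\sigma^2G+d^{-3}\big(6X\Sigma^2X^\top+3Xb\mathbf1^\top+3\mathbf1b^\top X^\top\big),$$
where $b=\sum_m\mathbb Ez_{1m}^3\,(\Sigma^2)_{mm}\,\Sigma^{1/2}e_m$. Since $\|b\|^2\lesssim d$ and $\|X\|^2=d\|U_1\|^2\lesssim d^q$, the last term has norm $O(d^{q-5/2})$.

**Fourth and fifth orders.** Let $4\le k\le s$ and $j\le2$. By (8) and (14), $\|U_j\mathcal L_{k,j}^\top\|\lesssim\zeta$, except that $\|U_0\mathcal L_{4,0}^\top\|\lesssim d^{q/2-1}$. Thus $P_5$, if present, has norm $O(\omega)$, and
$$P_4=d^{-4}\|\mathsf M_4\|^2J+O(\omega).$$
The tensor $\mathsf M_4$ is $3\operatorname{Sym}(\Sigma\otimes\Sigma)$ plus a cumulant tensor of norm $O(\sqrt d)$. The first summand has squared norm $3(\operatorname{Tr}\Sigma^2)^2+6\operatorname{Tr}\Sigma^4$. Hence $\|\mathsf M_4\|^2=3(\operatorname{Tr}\Sigma^2)^2+O(d^{3/2})$, and $P_4=3\sigma^4J+O(\omega)$.

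Finally, $W_2=U_2+U_0\mathcal L_{2,0}^\top$ and $F^2_{0,0}=\sigma^2J$. We have $\sigma\|U_2\|\lesssim\zeta$ and $\sigma\|U_0\mathcal L_{2,0}^\top\|\lesssim d^{q/2-1}$. Therefore $\sigma^2\|G^{\odot2}-\sigma^2J\|\lesssim\omega$, and
$$P_4=6\sigma^2G^{\odot2}-3\sigma^4J+O(\omega).$$
Summing these expressions gives the claim. ∎

### E.2 Proof of Corollary 6

Let $\mathcal V$ be the space of symmetric tensors of order $\ell$. Let $\mathcal V_0$ consist of those that vanish on tuples with a repeated index. It has dimension $N=\binom d\ell$ and codimension $O(d^{\ell-1})$.

The eigenvalues of $\Sigma^{\otimes\ell}$ on $\mathcal V$ are the products of eigenvalues of $\Sigma$ over multisets of size $\ell$. By interlacing, its compression $\Omega$ to $\mathcal V_0$ has limiting spectral distribution $\nu_\ell$.

In the natural orthonormal basis of $\mathcal V_0$, the projection of $z_i^{\otimes\ell}$ is $\sqrt{\ell!}\,y_i$, where $y_i=(\prod_{m\in A}z_{im})_{|A|=\ell}$ is centered and isotropic. If $Z$ has rows $y_i$, then
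$$\operatorname{rank}\big(G^{\odot\ell}-\ell!\,d^{-\ell}Z\Omega Z^\top\big)=O(d^{\ell-1})=o(n).$$

Bryson, Vershynin and Zhao [4, Theorem 1.9] proved that bounded fourth moments imply $\operatorname{Var}(y_i^\top Ay_i)=o(N^2)$, uniformly over $\|A\|\le1$. Under this variance condition, with $N/n\to\alpha$ and $\Omega$ bounded with limiting distribution $\nu_\ell$, the theorem of Bai and Zhou [3] says that $Z\Omega Z^\top/n$ has the limiting law (5). Hence the limiting law of $G^{\odot\ell}$ is that of $Y/\alpha$.

Let $\hat K$ and $\hat G$ be the compressions of $K$ and $G^{\odot\ell}$ to the common null space of the $G^{\odot k}$, $k<\ell$. This space has codimension $o(n)$. Theorem 5, with $u\to0$ slowly, gives some $\epsilon\to0$ such that, with probability tending to one,
$$(c_\ell-\epsilon)\hat G-\epsilon I\preceq\hat K-\rho_\ell(\tau_d)I\preceq(c_\ell+\epsilon)\hat G+\epsilon I.$$
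Both outer matrices have the limiting law of $c_\ell Y/\alpha$. Monotonicity of eigenvalues and interlacing complete the proof. ∎
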